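# Episodic Multi-armed Bandits with Aliased States

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic multi-armed bandit (eMAB), a known function compresses the history of an episode into a state, and the learner competes with a myopic benchmark. We ask what happens when the state is *aliased*, so that histories with the same state may behave differently. The benchmark remains well defined, but the time needed to match it is neither polynomial nor exponential. With $H$ steps, two states, two continuation actions and one-step gaps of order $1/H$, it is $\exp(\Theta(\sqrt{H\log H}))$ episodes. For any numbers of states, actions and episodes, and any gap $\Delta\le 1/(4H)$, we determine the minimax regret up to polynomial factors and constants in the exponents. Our algorithm estimates the gains at frequent states and guesses the actions at rare ones. We also locate a threshold. If histories with the same state differ in gain by at most $\Delta/4$, the regret is logarithmic with a polynomial coefficient. If they may differ by $2\Delta$, it can stay linear for $2^{\Omega(\sqrt H)}$ episodes.

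## 1. Introduction

Decisions in medical screening, tutoring and active sensing are often based on a short summary of the past, such as a risk category or a quiz grade. Tekin and van der Schaar (2015) model these tasks as eMAB. Their algorithm, FeedBAL, has logarithmic regret against the benchmark that maximizes the expected one-step gain. The bound is polynomial in the number of states, and they cite a four-state model of breast cancer as evidence that this number can be small.

So small a summary will seldom capture everything that matters. Two patients in the same category may respond differently because of their earlier treatments. The eMAB model excludes this possibility. We allow it, and ask how many episodes are needed to match the benchmark.

The question is particular to this benchmark. Its decision at a step depends only on its decisions at earlier steps, so it can be defined under arbitrary aliasing without solving a fixed-point problem. One might therefore hope to learn it step by step from polynomially many episodes. In contrast, learning the *best* state-based policy with $A$ actions takes about $A^H$ episodes (Krishnamurthy et al., 2016).

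The answer lies between the two. The action taken at a rare state can reverse the myopic decision at a later state that is about $1/\Delta$ times more frequent. With $S$ states, $k$ unknown actions can each be passed through $m$ such amplifications when $km\lesssim HS$. The learner must then either wait $\Delta^{-m}$ episodes to observe them or try $A^k$ combinations. We show that this is essentially the only obstacle.

Our contributions are the following.

- We give an algorithm, *Guess-and-Sweep* (GAS), that places no restriction on how the environment depends on the history.
- For $\Delta\le1/(4H)$, we prove that the number of episodes needed to match the benchmark is $e^{\Theta(\Phi)}$ up to polynomial factors, where
$$\Phi=\min\Big\{\sqrt{HS\log A\,\log(1/\Delta)},\ \ H\log A,\ \ H\log(1/\Delta)\Big\}.$$
This follows from upper and lower bounds on the minimax regret at every number of episodes.
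- We prove that polynomial learnability is lost once the aliasing exceeds a constant multiple of the gap.

Section 2 sets up the problem, Section 3 describes GAS, and Section 4 states the bounds. Section 5 presents the hard instances. Sections 6 and 7 discuss earlier work and conclude. The proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Notation

The set of continuation actions is $\mathcal A=[A]=\{1,\dots,A\}$, and $\bar{\mathcal A}=\mathcal A\cup\{stop\}$. The set of states is $\mathcal X=\{0,\dots,S-1\}$. An episode has at most $H\ge2$ steps. Put $B=A+1$ and $K=HS$. Logarithms are natural unless a base is shown. We write $\mathrm{poly}$ for a factor bounded by a fixed polynomial in $H,S,A,1/\Delta$ and $\log n$, where $n$ is the number of episodes.

### 2.2 Problem Description

An episode starts in state $x_1=0$ with a random terminal reward $R_1\in[0,1]$. At step $t<H$ the learner selects $a_t\in\bar{\mathcal A}$. If it continues, the environment draws a feedback $f_t$ from a finite set, a cost $C_t\in[0,1]$ and a terminal reward $R_{t+1}\in[0,1]$. The next state is $x_{t+1}=\phi_t(x_t,a_t,f_t)$, where $\phi_t$ is known. Stopping is forced at step $H$. Stopping at step $T$ yields the gain
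$$G=R_T-\sum_{t<T}C_t\in[1-H,1].$$
Feedbacks are seen immediately. The costs and $R_1,\dots,R_T$ are revealed only after stopping.

We use bounded observations in place of the sub-Gaussian noise of the original model. The substantive change is that the law of $(f_t,C_t,R_{t+1})$ may depend on $a_t$ and on *everything that happened earlier in the episode*. The environment is reset independently for each episode. In particular, it may be any partially observable Markov decision process (POMDP).

A *history* is a sequence of actions and feedbacks. The *outcome* of action $a$ at step $t$ is $R_t$ if $a=stop$, and $R_{t+1}-C_t$ otherwise. Let $y(h,a)\in[-1,1]$ be its mean after history $h$.

### 2.3 The Benchmark

A *pair* is a step-state pair $s=(t,x)$ with $t<H$, so there are fewer than $K$ pairs. A *policy* $\pi$ maps pairs to $\bar{\mathcal A}$, and $V(\pi)$ is its expected gain. Let $p^\pi_s$ be the probability that $\pi$ reaches $s$. When this is positive, the one-step gain of $a$ is
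$$g^\pi_{s,a}=\mathrm E^\pi[\,y(h,a)\mid \text{the history } h \text{ reaches } s\,].$$
Both quantities depend only on the actions of $\pi$ before step $t$.

The benchmark $\pi^*$ is defined successively for $t=1,2,\dots$ by
$$\pi^*(s)\in\arg\max_{a\in\bar{\mathcal A}}g^{\pi^*}_{s,a}.$$
At pairs that it never reaches, set $\pi^*(s)=stop$. We abbreviate $p_s=p_s^{\pi^*}$, $g_{s,a}=g^{\pi^*}_{s,a}$ and $V^*=V(\pi^*)$. Without aliasing, this is the benchmark of Tekin and van der Schaar (2015).

**Assumption 1.** For a known $\Delta\in(0,1]$, we have $g_{s,\pi^*(s)}\ge g_{s,a}+\Delta$ whenever $p_s>0$ and $a\ne\pi^*(s)$.

Under this assumption the benchmark satisfies
$$1\ge V^*-\mathrm E R_1=\sum_{s:\,p_s>0}p_s\,(g_{s,\pi^*(s)}-g_{s,stop})\ge\Delta\,\mathrm E[T-1].$$
Thus $\Delta=O(1/H)$ whenever it uses a constant fraction of the steps on average. Our lower bounds concern this range.

### 2.4 Definition of the Regret

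If $G^\rho$ is the gain in episode $\rho$, the expected regret is
$$\mathrm{Reg}(n)=nV^*-\mathrm E\sum_{\rho=1}^nG^\rho .$$
The minimax regret $\mathrm{Reg}^*(n)$ is the infimum over learners of the supremum over instances with parameters $H,S,A$ that satisfy Assumption 1. Learners know $n$, may randomize, and may use entire histories.

## 3. A Learning Algorithm for Aliased eMAB

Let $n\ge3$, and set
$$M=\lceil32\Delta^{-2}\log(4BKn)\rceil,\qquad Q=BM,\qquad\Gamma=\lceil48K/\Delta\rceil,$$
$$w=\Big\lceil\frac{\log n}{2\log\Gamma}\Big\rceil,\qquad D=\lceil wB^{K/w}\log n\rceil,\qquad\Lambda=5H^2Q\Gamma\sqrt n .$$

The basic operation rebuilds a policy from the first step to the last. It estimates the gains at pairs whose probability is at least about $1/N$. Elsewhere it copies the action from a table of guesses $u$.

**Algorithm 1: Sweep$(\pi,N,u)$.** For each stage $t=1,\dots,H-1$:

1. Run $NQ$ episodes. Follow $\pi$, except on the first $Q$ visits of this stage to each pair of step $t$. These visits are *tests*, and cycle through $\bar{\mathcal A}$.
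2. Call a pair of step $t$ *complete* if it received $Q$ tests.
3. At each complete pair $s$, set $\pi(s)$ to an action with the largest average test outcome. At every other pair $s$ of step $t$, set $\pi(s)=u(s)$.

A wrong guess may corrupt all later estimates. GAS therefore runs many copies with independent guesses and compares their realized gains.

**Algorithm 2: Guess-and-Sweep.**

1. Create $D$ independent copies of the following procedure.
   - Draw $j$ uniformly from $\{0,\dots,w-1\}$, draw a uniformly random policy $u$, and set $\pi=u$.
   - Run Sweep$(\pi,\Gamma^j,u)$ and then Sweep$(\pi,\Gamma^{j+w},u)$.
   - Follow $\pi$ from then on.
2. Give a copy that has run $\nu$ episodes with total gain $\Sigma$ the index $(\Sigma+\Lambda)/\nu$, or $+\infty$ if $\nu=0$.
3. In each episode, advance a copy with the largest index by one episode.

## 4. Performance Bounds

Assumption 1 holds throughout. Let $e_t(\pi)$ be the sum of $p_s$ over the pairs before step $t$ at which $\pi(s)\ne\pi^*(s)$, and put $e(\pi)=e_H(\pi)$. The first lemma limits how much earlier errors can distort a gain.

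**Lemma 1.** *Every policy satisfies $V(\pi)\ge V^*-H\min\{1,e(\pi)\}$. Moreover, for each $t<H$ there are numbers $d_s\in[0,e_t(\pi)]$, indexed by the pairs of step $t$, such that:*

*(i) $\sum_sd_s\le2e_t(\pi)$ and $|p_s^\pi-p_s|\le d_s$;*

*(ii) if $p^\pi_s>0$ and $p_s^\pi\ge8d_s/\Delta$, then $p_s>0$ and $|g^\pi_{s,a}-g_{s,a}|\le\Delta/4$ for all $a$.*

Call a sweep *good* if the following holds at every pair $s$, where $\pi$ is the policy used during the stage of $s$.

- If $s$ is incomplete, then $p_s^\pi<2/N$.
- If $s$ is complete, then $p_s^\pi>1/(2N)$, and the average test outcome of each $a$ differs from $g_{s,a}^\pi$ by less than $\Delta/4$.

**Lemma 2.** *For any inputs, a sweep is good with probability at least $1-1/n$.*

The main observation is that a sweep needs correct guesses only in the band
$$\mathcal B(N)=\{s:\ 3/(\Gamma N)\le p_s<3/N\}.$$
Pairs above the band are learned. Pairs below it have too little total probability to mislead a complete pair.

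**Lemma 3.** *Let $\pi$ be the output of a good sweep.*

*(i) If $u$ agrees with $\pi^*$ on $\mathcal B(N)$, then $e(\pi)\le\Delta/(16N)$.*

*(ii) For every $u$, $e(\pi)\le S(19/\Delta)^H/N$.*

The bands $\mathcal B(\Gamma^j)$ are disjoint, so some of them contain few pairs. This yields the regret bound.

**Theorem 1.** *GAS satisfies*
$$\mathrm{Reg}(n)\le13H^2Q\Gamma\log^2n\cdot\sqrt n\cdot B^{\,2K\log\Gamma/\log n}.$$

Two simpler procedures cover very large and very small $n$. The second is a standard use of exponential weights.

**Theorem 2.** *(i) Successive sweeps with $N=1,2,4,\dots$ and any fixed $u$ satisfy*
$$\mathrm{Reg}(n)\le5H^2QS(19/\Delta)^H(1+\log_2n).$$
*(ii) Some learner satisfies $\mathrm{Reg}(n)\le H\sqrt{2nB^HK\log B}$.*

Our main result shows that these bounds together describe the minimax regret. Define
$$\kappa(n)=H\min\Big\{1,\ \frac{S\log(1/\Delta)}{\log n}\Big\}.$$

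**Theorem 3.** *Let $H\ge14$, $S,A\ge2$ and $\Delta\le1/(4H)$. For $3\le n\le\Delta^{-H/8}$,*
$$\tfrac1{64}\min\big\{n,\ A^{\kappa(n)/128}\sqrt n\big\}\ \le\ \mathrm{Reg}^*(n)\ \le\ \mathrm{poly}\cdot\min\big\{n,\ A^{16\kappa(n)}\sqrt n\big\}.$$
*For $n>\Delta^{-H/8}$,*
$$\tfrac1{64}\Delta^{-H/16}\ \le\ \mathrm{Reg}^*(n)\ \le\ \mathrm{poly}\cdot\Delta^{-2H}.$$

In the first range, the problem behaves like a bandit with $A^{\Theta(\kappa(n))}$ arms. This number decreases with $n$, because a longer run exposes rarer states.

**Corollary 1.** *Under the conditions of Theorem 3, $\mathrm{Reg}^*(n)\ge n/64$ for $3\le n\le e^{\Phi/64}$, and $\mathrm{Reg}^*(n)\le\mathrm{poly}\cdot n^{3/4}$ for $n\ge e^{8\Phi}$.*

For $S=A=2$ and $\Delta=1/(4H)$, the average regret therefore falls below a small constant after $\exp(\Theta(\sqrt{H\log H}))$ episodes.

Next we ask how much aliasing is needed for such behavior. The *spread* of an instance is the largest value of $|y(h,a)-y(h',a)|$ over actions $a$ and possible histories $h,h'$ that reach the same pair.

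**Theorem 4.** *(i) On instances of spread at most $\Delta/4$, some learner satisfies $\mathrm{Reg}(n)\le H(KQ+1)$.*

*(ii) Let $S=A=2$, $\Delta\le1/(4H)$ and $2\le n\le2^{\sqrt H-3}$. Every learner has $\mathrm{Reg}(n)\ge\Delta n/8$ on some instance of spread at most $2\Delta$.*

**Remark 1.** Rare states are essential to the lower bounds. If every positive $p_s$ is at least $p_{\min}$, then $\mathcal B(N)$ is empty for $N=\lceil3/p_{\min}\rceil$. By Lemma 3(i), one good sweep gives $e(\pi)<p_{\min}$, and hence $e(\pi)=0$.

**Remark 2.** In our hard instances the benchmark is optimal among all history-dependent strategies. The states form a known Markov chain that the actions do not affect, and the costs are zero. Only the terminal rewards depend on the history.

## 5. Illustrative Example

The following family gives all our lower bounds. Each symbol of a secret key is rewarded at a very rare state. A bonus for repeating one's previous action relays the symbol to increasingly frequent states. The benchmark ends up entering the entire key in every episode.

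**Parameters.** Let $\Delta\le1/(4H)$. Choose positive integers $m,L,J$ and reals $\beta,\varepsilon$ with
$$L\le S-1,\quad J(m+1+L)\le H-3,\quad\Delta<\beta\le\tfrac14,\quad L\Delta\le\beta,\quad0<\varepsilon\le\tfrac18.$$
Put $\theta=\Delta/\beta$. The only unknown is the key $z\in[A]^{J\times L}$.

**States and feedbacks.** The feedback is the next state. Starting at step 2 there are $J$ consecutive rounds. A round has $m+1$ relay steps, called levels $0,\dots,m$, followed by $L$ lock steps. All rounds end by step $H-2$.

For each round, independently draw a lane $\lambda$ uniformly from $[L]$ and an entry level $\xi\in\{0,\dots,m\}$ with $\Pr(\xi\le j)=\theta^{m-j}$. At level $j$ the state is $\lambda$ if $\xi\le j$, and $0$ otherwise. At all other steps it is $0$. The states form a Markov chain.

**Rewards and costs.** All costs are zero and $R_1=0$. Given the states and actions, the other terminal rewards are independent Bernoulli variables. For $t\le H-2$, the mean of $R_{t+1}$ is $(t-1)\Delta+\psi_t$, with the following bonus $\psi_t$.

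| Step and state | Bonus $\psi_t$ |
|---|---|
| Level $0$ of round $i$, state $\lambda\neq0$ | $\Delta\,\mathrm I(a_t=z_{i,\lambda})$ |
| Level $j\ge1$, state $\lambda\neq0$ | $\beta\,\mathrm I(x_{t-1}=\lambda,\ a_t=a_{t-1})$ |
| Lock step $\ell$ | $L\Delta\,\mathrm I(\lambda=\ell,\ a_t=\text{this round's action at level }m)$ |
| Otherwise | $\Delta\,\mathrm I(a_t=1)$ |

All these means are at most $1/2$. If $a_{H-1}\neq1$, then $R_H=0$. If $a_{H-1}=1$, the mean of $R_H$ is $1/2+\varepsilon$ when the $JL$ lock actions spell $z$, and $1/2$ otherwise.

**Lemma 4.** *Each of these instances satisfies Assumption 1, and its benchmark is optimal. Suppose that*
$$n\le\theta^{-m}\qquad\text{and}\qquad\varepsilon\le\tfrac18\sqrt{A^{JL}/n}.$$
*Then every learner has $\mathrm{Reg}(n)\ge\varepsilon n/8$ for some key.*

## 6. Related Work

The model and benchmark come from Tekin and van der Schaar (2015), whose analysis requires the step and state to determine the distributions. Without that requirement, the general guarantees we know of come from policy search in POMDPs and are exponential in $H$ (Kearns et al., 1999). Krishnamurthy et al. (2016, Proposition 1) show that this is necessary for finding the best state-based policy. Their combination lock gives no one-step signal, so it does not settle our question. We use their lock together with a relay that leads a myopic agent through it with strict gaps.

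Another line of work restricts the aliasing. Dong et al. (2022) bound regret in terms of the distortion caused by a state representation, and Efroni et al. (2022) assume that a short history determines the hidden state. Theorem 1 needs neither restriction. Our benchmark also resembles the equilibria of Esponda and Pouzo (2021), in which an agent acts optimally for a misspecified model fitted to its own behavior. We study the number of samples needed to attain the value of one such self-consistent policy.

Several of our tools have precedents. Fitting a policy one step at a time is the forward training of Ross and Bagnell (2010). Choosing a sparse band by pigeonhole is akin to the shifting technique of Hochbaum and Maass (1985). The index in GAS is a simple form of the combiner of Cutkosky et al. (2020). Hiding information at a geometrically small scale underlies the exponential lower bounds for linear value functions of Weisz et al. (2021) and Wang et al. (2021). To our knowledge, the tradeoff between amplification and guessing, and the resulting regret rates, are new.

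## 7. Conclusion

Under aliasing, matching the myopic benchmark takes superpolynomially many episodes. With few states, it still takes far fewer than learning the best state-based policy. We have not matched the constants in the exponents. The exact dependence on the spread also remains open. For spread $2\Delta$, $\Delta=1/(4H)$ and $S=A=2$, our bounds place the logarithm of the time to reach average regret below $\Delta/8$ between orders $\sqrt H$ and $\sqrt{H\log H}$.

## APPENDICES

### A. Proof of Lemma 1

Couple runs of $\pi$ and $\pi^*$ so that they coincide until they select different actions. Let $F_t$ be the event that this happens before step $t$. A union bound along the run of $\pi^*$ gives $\Pr(F_t)\le e_t(\pi)$. Gains lie in an interval of length $H$, which proves the bound on $V(\pi)$.

For a pair $s$ of step $t$, let $d_s$ be the probability that $F_t$ occurs and at least one run reaches $s$. Each run reaches at most one such pair, so $\sum_sd_s\le2e_t(\pi)$. Let $c_s$ be the probability that $F_t$ does not occur and the common run reaches $s$. Both $p_s$ and $p_s^\pi$ lie in $[c_s,c_s+d_s]$. This proves (i).

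Under the hypothesis of (ii), $p_s\ge p_s^\pi-d_s\ge\frac78p_s^\pi>0$. The two conditional laws of the history at $s$ share a common part of mass at least $c_s/(c_s+d_s)$. Their total variation distance is therefore at most
$$\frac{d_s}{c_s+d_s}\le\frac{d_s}{p_s^\pi}\le\frac\Delta8 .$$
Since $y\in[-1,1]$, the conditional means differ by at most $\Delta/4$. ∎

### B. Proof of Lemma 2

Condition on everything before stage $t$, and fix a pair $s$ of step $t$. The tests of this stage do not affect earlier steps. Hence the number of visits to $s$ is binomial with parameters $NQ$ and $p_s^\pi$.

We apply the Chernoff bounds. If $p_s^\pi\ge2/N$, the pair is incomplete with probability at most $e^{-Q/4}$. If $p_s^\pi\le1/(2N)$, it is complete with probability at most $e^{-Q/6}$.

If $p^\pi_s>0$, the test outcomes of $a$ form an initial segment of $M$ independent variables in $[-1,1]$ with mean $g^\pi_{s,a}$. By Hoeffding's inequality, the average of all $M$ deviates by at least $\Delta/4$ with probability at most $2e^{-M\Delta^2/32}\le1/(2BKn)$.

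The failure probability at $s$ is thus at most $e^{-Q/6}+1/(2Kn)\le1/(Kn)$. A union bound over the pairs finishes the proof. ∎

### C. Proof of Lemma 3

During stage $t$, the actions at earlier steps already have their final values. Write $e_t$ for their error, and apply Lemma 1 to the policy $\pi$ used in this stage. In a good sweep,
$$\text{a complete pair with } p_s^\pi\ge8d_s/\Delta\text{ is assigned }\pi^*(s).\tag{1}$$
Indeed, each average at such a pair differs from $g_{s,a}$ by less than $\Delta/2$, and Assumption 1 applies.

(i) We show by induction on $t$ that wrong actions are assigned only to pairs with $p_s<3/(\Gamma N)$. If this holds before step $t$, then
$$e_t\le\frac{3K}{\Gamma N}\le\frac{\Delta}{16N}.$$
A complete pair of step $t$ has $p_s^\pi>1/(2N)\ge8e_t/\Delta\ge 8d_s/\Delta$, so it is correct by (1). An incomplete pair has $p_s<2/N+e_t<3/N$. Either it lies in $\mathcal B(N)$, where the guess is correct, or $p_s<3/(\Gamma N)$. This completes the induction, and the displayed bound at $t=H$ is the claim.

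(ii) By (1) and goodness, a pair of step $t$ that is assigned a wrong action has $p_s^\pi<2/N$ or $p_s^\pi<8d_s/\Delta$. In both cases $p_s\le2/N+9d_s/\Delta$. Summing over these pairs gives
$$e_{t+1}\le e_t+\frac{2S}N+\frac{18e_t}\Delta\le\frac{19}\Delta e_t+\frac{2S}N .$$
The claim follows from $e_1=0$. ∎

### D. Proof of Theorem 1

Consider an episode with current policy $\pi$, and let $I$ indicate that it contains a test. The episode coincides with a run of $\pi$ until a test occurs. Lemma 1 therefore gives
$$\mathrm E[G+HI\mid\text{past}]\ge V^*-H\min\{1,e(\pi)\}.\tag{2}$$
During a sweep, the current policy agrees at each pair with the input or the output. Hence
$$e(\pi)\le e(\pi_{\rm in})+e(\pi_{\rm out}).\tag{3}$$

*Some copy guesses correctly.* Call a copy *lucky* if its table agrees with $\pi^*$ on $\mathcal B(\Gamma^j)\cup\mathcal B(\Gamma^{j+w})$. As $j$ ranges over $\{0,\dots,w-1\}$, these sets are disjoint and depend only on the instance. One of them has at most $K/w$ elements. Each copy is thus lucky with probability at least $B^{-K/w}/w$. By the choice of $D$, some copy is lucky with probability at least $1-1/n$.

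*A lucky copy has small regret.* Imagine that every copy runs forever on its own independent episodes, of which GAS uses an initial segment. Condition on all draws of $(j,u)$ and fix the first lucky copy. Both of its sweeps are good with probability at least $1-2/n$.

On this event we bound the sum of $\min\{1,e(\pi)\}$ over its first $n$ episodes. We use Lemma 3(i), inequality (3), and $\Gamma^{w-1}\le\sqrt n\le\Gamma^w$.

- The first sweep contributes at most $HQ\Gamma^j\le HQ\sqrt n$.
- The second contributes at most $HQ\Gamma^{j+w}\cdot\Gamma^{-j}\le HQ\Gamma\sqrt n$.
- The remaining episodes contribute at most $n\Gamma^{-w}\le\sqrt n$.

The copy makes at most $2KQ\le\Gamma Q$ tests. The variables $G+HI$ lie in an interval of length $2H$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-1/n$, none of their first $n$ partial sums falls more than $H\sqrt{2n\log n}$ below the sum of the conditional means. Together with (2), this shows that for every $\nu\le n$ the copy's first $\nu$ episodes have total gain at least
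$$\nu V^*-H\big(HQ\sqrt n+HQ\Gamma\sqrt n+\sqrt n+\Gamma Q+\sqrt{2n\log n}\big)\ge\nu V^*-\Lambda .$$

*Combining the copies.* With probability at least $1-4/n$, some copy therefore always has index at least $V^*$. On this event, every selected copy has index at least $V^*$ when it is selected.

Consider a copy that is used $\nu\ge1$ times. Its first $\nu-1$ episodes gained at least $(\nu-1)V^*-\Lambda$, and its last gained at least $V^*-H$. Summing over copies and charging $nH$ on the failure event gives
$$\mathrm{Reg}(n)\le D(\Lambda+H)+4H.$$
Finally, $w\le\log n$, so $D\le2B^{K/w}\log^2n$. Also $K/w\le2K\log\Gamma/\log n$. The stated bound follows. ∎

### E. Proof of Theorem 2

(i) At most $1+\log_2n$ sweeps begin within $n$ episodes. Suppose that all are good when run to completion. The first has at most $HQ$ episodes. A later sweep with parameter $N$ has at most $HQN$ episodes. By Lemma 3(ii) and (3), its current policy has error at most $3S(19/\Delta)^H/N$.

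By (2), each sweep therefore contributes at most $3H^2QS(19/\Delta)^H$, plus $HKQ=H^2QS$ for its tests. The possibility that a given sweep is not good adds at most $nH\cdot(1/n)=H$. Summing proves (i).

(ii) We follow Auer et al. (2002). Run exponential weights over the at most $B^K$ policies, with loss $\ell=(1-G)/H\in[0,1]$. In each episode, draw a policy from the current distribution $q$ and observe the full history $\tau$. Let $W(\tau)$ be the $q$-mass of the policies consistent with $\tau$, and put
$$\hat\ell(\pi)=\ell\,\mathrm I(\pi\text{ is consistent with }\tau)/W(\tau).$$

Let $P(\tau)$ be the probability of the feedbacks of $\tau$ when its actions are played as a fixed sequence. Every consistent policy produces $\tau$ with probability $P(\tau)$, and with the same conditional law of $\ell$. Hence $\hat\ell(\pi)$ is unbiased, and
$$\mathrm E\sum_\pi q(\pi)\hat\ell(\pi)^2\le\mathrm E\frac1{W(\tau)}\le\sum_\tau P(\tau)\le B^H.$$
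The last step holds because each action sequence contributes one to the sum.

With learning rate $\gamma$, the usual exponential-weights inequality for nonnegative losses now gives
$$\mathrm{Reg}(n)/H\le K\log B/\gamma+\gamma nB^H/2 .$$
Optimizing $\gamma$ proves (ii). ∎

### F. Proof of Lemma 4

*The benchmark.* In round $i$, call $z_{i,\lambda}$ the *intended* action at relay state $\lambda\neq0$, and $z_{i,\ell}$ the intended action at lock step $\ell$. Elsewhere the intended action is $1$. We show by induction that the benchmark plays these actions.

Suppose that it does so before step $t\le H-2$. We claim that, given $x_t$, the intended action has expected bonus $\Delta$ and the other continuation actions have bonus zero.

- This is immediate in the first and last rows of the table.
- In the second row, $\Pr(x_{t-1}=\lambda\mid x_t=\lambda)=\theta$. On that event the previous action was $z_{i,\lambda}$, and $\beta\theta=\Delta$.
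- In the third row, $\Pr(\lambda=\ell)=1/L$. On that event the action at level $m$ was $z_{i,\ell}$.

Thus the intended action has gain $t\Delta$, and the other continuation actions have gain $(t-1)\Delta$.

Stopping also has gain $(t-1)\Delta$. For $t=1$ this holds because $R_1=0$. For $t\ge2$, the bonus $\psi_{t-1}$ under the benchmark is a function of $x_1,\dots,x_{t-1}$, so the Markov property gives
$$\mathrm E[\psi_{t-1}\mid x_t]=\mathrm E\big[\mathrm E[\psi_{t-1}\mid x_{t-1}]\,\big|\,x_t\big]=\Delta .$$
This completes the induction.

At step $H-1$, action $1$ has gain $1/2+\varepsilon$, stopping has gain $(H-2)\Delta\le1/4$, and the other actions have gain zero. Hence Assumption 1 holds and $V^*=1/2+\varepsilon$.

Say that an episode *tries* $z$ if its lock actions spell $z$ and $a_{H-1}=1$. Terminal rewards are hidden until stopping. So, given its history, an episode has mean gain $V^*$ if it tries the true key, and at most $1/2$ otherwise. The benchmark is therefore optimal. If $n_z$ counts the episodes that try $z$, then under key $z$,
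$$\mathrm{Reg}(n)\ge\varepsilon\,(n-\mathrm E_zn_z).\tag{4}$$

*The learner.* Let $P_z$ be the law of the interaction under key $z$. Let $P'_z$ be the law after deleting the bonus in the first row of the table. Let $P_0$ be the law after also setting $\varepsilon=0$. The law $P_0$ does not depend on $z$, and $\sum_zn_z\le n$. We can therefore fix a key with $\mathrm E_0n_z\le n/A^{JL}\le n/2$.

The expected number of visits to nonzero states at level $0$ is at most $nJ\theta^m\le J$. At each visit, the deletion changes one Bernoulli mean by at most $\Delta$. A coupling gives
$$\mathrm{TV}(P_z,P_z')\le J\Delta\le1/8 .$$
By the chain rule for relative entropy,
$$\mathrm{KL}(P_0\,\|\,P'_z)=-\tfrac12\log(1-4\varepsilon^2)\,\mathrm E_0n_z\le4\varepsilon^2n/A^{JL}\le1/16 .$$
Pinsker's inequality gives $\mathrm{TV}(P_0,P'_z)\le1/4$. Thus $\mathrm E_zn_z\le n(\frac12+\frac18+\frac14)=\frac78n$, and (4) finishes the proof. ∎

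### G. Proof of Theorem 3

Put $v=\log n/\log(1/\Delta)$, so that $\kappa(n)=H\min\{1,S/v\}$. First let $v\le H/8$.

*Lower bound.* Choose
$$\beta=\tfrac14,\qquad m=\lceil2v\rceil,\qquad L=\min\{S-1,m+1\},\qquad J=\Big\lfloor\frac{H-3}{2(m+1)}\Big\rfloor .$$
Since $\theta=4\Delta\le\sqrt\Delta$, we have $\theta^{-m}\ge n$. Since $H\ge14$, we have $m+1\le2v+2\le(H-3)/2$. Hence $J\ge1$, the constraints of Section 5 hold, and $J\ge H/(8(m+1))$. It follows that
$$JL\ge\frac H8\min\Big\{1,\frac{S}{4v+4}\Big\}\ge\frac{\kappa(n)}{64},$$
where the last step treats $v\le1$ and $v>1$ separately. Now apply Lemma 4 with $\varepsilon=\frac18\min\{1,\sqrt{A^{JL}/n}\}$.

*Upper bound.* The regret is always at most $Hn$. If $S\ge v$, then $\kappa(n)=H$, and Theorem 2(ii) suffices because $B\le A^2$.

Whenever $S\le H$, we have $\Gamma\le3\Delta^{-3}+1\le\Delta^{-4}$. For every $n\geq 3$, Theorem 1 then gives
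$$\mathrm{Reg}^*(n)\le\mathrm{poly}\cdot\sqrt n\,A^{16HS/v}.\tag{5}$$
This covers the remaining case $S<v\le H/8$.

*The range $v>H/8$.* The upper bound is Theorem 2(i), since $19\le1/\Delta$. For the lower bound, apply the construction above to the first $n_0=\lfloor\Delta^{-H/8}\rfloor$ episodes. As $A^{JL}\ge2$, their regret is at least $\sqrt{2n_0}/64\ge\Delta^{-H/16}/64$. The benchmark is optimal, so later episodes add nonnegative expected regret. ∎

### H. Proof of Corollary 1

If $\log n\le\Phi/64$, then $n\le\Delta^{-H/8}$ and
$$\kappa(n)\log A\ge\min\{\Phi,\ \Phi^2/\log n\}\ge64\log n .$$
Thus $A^{\kappa(n)/128}\ge\sqrt n$, and Theorem 3 gives the lower bound.

Now let $\log n\ge8\Phi$, and consider which term attains the minimum in $\Phi$.

- If the first does, its square is at most the product of the other two, so $S\le H$. The last factor in (5) is then $\exp(16\Phi^2/\log n)\le n^{1/4}$.
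- If the second does, use Theorem 2(ii) and $B^{H/2}\le e^\Phi\le n^{1/4}$.
- If the third does, use Theorem 2(i) and $(19/\Delta)^H\le e^{2\Phi}\le n^{1/4}$. ∎

### I. Proof of Theorem 4

(i) Use the first $Q$ visits to each pair as tests, whenever they occur. Afterwards, play the action with the largest average test outcome at that pair.

If $p_s>0$, then $g_{s,a}$ is an average of values $y(h,a)$. Hence each test of $a$ at $s$ has conditional mean within $\Delta/4$ of $g_{s,a}$. We apply the Azuma–Hoeffding inequality and a union bound as in Appendix B. With probability at least $1-1/n$, every completed average at such a pair differs from $g_{s,a}$ by less than $\Delta/2$.

As long as this holds, each episode coincides with a run of the benchmark until its first test. There are at most $KQ$ tests, so $\mathrm{Reg}(n)\le HKQ+H$.

(ii) In Section 5, take
$$\beta=2\Delta,\qquad\varepsilon=\Delta,\qquad L=1,\qquad J=m=\lceil\log_2n\rceil .$$
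The hypothesis on $n$ gives $H\ge16$ and $m\le\sqrt H-2$, so $J(m+2)\le H-3$. Also $\theta^{-m}=A^{JL}=2^m\ge n$. All bonuses and $\varepsilon$ lie in $[0,2\Delta]$, so the spread is at most $2\Delta$. Lemma 4 gives $\mathrm{Reg}(n)\ge\Delta n/8$. ∎
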